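# LARGE DEVIATIONS OF EMPIRICAL MEASURES ONTO GRAPHS AND CONVEX SURFACES

Claude

*Autonomous unpublished manuscript*

Sanov's formula gives no rate for a set of measures at infinite relative entropy from the sampling distribution. We find what replaces it when a fixed fraction of a sample in $R^d$ must lie on an unspecified surface. The surface is either a graph whose $k$th derivative is confined to a convex body, or the boundary of a convex body. For compactly supported densities satisfying a continuity condition, the log-probability has a term of order $n\log n$, followed by an exact term of order $n$ given by a sum of two relative entropies. In particular, if $p_n$ is the probability that $n$ uniform points of a convex body in $R^d$, $d\ge2$, are in convex position, then $n^{2/(d-1)}p_n^{1/n}$ converges. We identify the limit up to a factor depending only on $d$.

*AMS 2020 subject classifications.* Primary 60F10; Secondary 60D05, 62G30.

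*Key words and phrases.* Large deviations, empirical measures, infinite relative entropy, scan statistics, convex position, affine surface area.

## 1. Introduction and summary

Let $P_n$ be the empirical measure of independent observations $z_1,\dots,z_n$ with law $P$. Stone (1974) established Sanov's formula

$$P(P_n\in\Omega)=\exp\{-nI(\Omega)+o(n)\},\qquad I(\Omega)=\inf_{Q\in\Omega}\int\log(dQ/dP)\,dQ,$$

under a condition whose first part is $I(\Omega)<\infty$. The regularity required of $\Omega$ has since been varied in many ways; see Groeneboom, Oosterhoff and Ruymgaart (1979), Csiszár (1984) and, for thin sets of finite entropy, Cattiaux and Gozlan (2007). When $I(\Omega)=\infty$, such results say at most that the probability is smaller than every exponential.

The excluded case contains natural significance levels. Let $P$ have a density on $R^d$, let $\mathscr S$ be a family of surfaces, and put

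$$T(Q)=\sup_{S\in\mathscr S}Q(S),\qquad \Omega_\alpha=\{Q\mid T(Q)\ge\alpha\},\qquad 0<\alpha\le1 .$$

Then $nT(P_n)$ is the largest number of observations on one surface, and $I(\Omega_\alpha)=\infty$. The typical order of this statistic was studied by Arias-Castro, Donoho, Huo and Tovey (2005).

The closest sharp results concern planar curves and $\alpha=1$. Deuschel and Zeitouni (1995) treated increasing curves. Bárány (1999) showed that $n^2p_n^{1/n}$ converges, where $p_n$ is the probability that $n$ uniform points of a planar convex body are in convex position. In $R^d$, Bárány (2001) bounded $n^{2/(d-1)}p_n^{1/n}$ between positive constants and left its convergence open. We know of no earlier proof of convergence for $d\ge3$.

We prove a large deviation principle on $\Omega_\alpha$ for two kinds of family. One is the convex surfaces in any dimension. The other consists of graphs of any dimension, codimension and integer order of smoothness.

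**Additional notation.** A convex body is a compact convex set with nonempty interior. Sets of probability measures carry the weak topology. For finite measures, $I(\mu\mid\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $I(\mu\mid\nu)=\infty$ otherwise.

Condition (S) is that one of the following holds.

(S1) $d=m+q$ with $m,q\ge1$, and $K$ is a convex body in the space of symmetric $k$-linear maps from $R^m$ to $R^q$, where $k\ge1$. The family $\mathscr S$ consists of the graphs of all $u:R^m\to R^q$ such that $D^{k-1}u$ is Lipschitz and $D^ku\in K$ almost everywhere.

(S2) $d\ge2$, and $\mathscr S$ consists of the boundaries of all convex bodies in $R^d$. We then put $m=d-1$, $q=1$, $k=2$, and let $K$ be the cone of positive semidefinite $m\times m$ matrices.

Condition (D) is that $P$ has a density $p$ of one of the following kinds.

(D1) $p$ is continuous and has compact support.

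(D2) $p$ is positive and continuous on a convex body and vanishes outside it. Under (S1), this alternative is allowed only when $k=1$.

Put

$$\kappa=kq/m,\qquad \theta=1+\kappa .$$

In Section 2 we construct an upper semicontinuous function $\tau:K\to[0,\infty)$ that does not depend on $P$ and is positive on the interior of $K$. Under (S2) it has the form $\tau(\xi)=c_d(\det\xi)^{1/m}$, with $0<c_d<\infty$.

Each $S\in\mathscr S$ carries a finite measure $\sigma_S$. Under (S1), when $S$ is the graph of $u$, it is the lift to $S$ of

$$\{p(x,u(x))\,\tau(D^ku(x))\}^{1/\theta}\,dx. \tag{1.1}$$

Under (S2) it is

$$d\sigma_S=(c_d\,p)^{(d-1)/(d+1)}\,g_S^{1/(d+1)}\,d\mathcal H^{d-1}, \tag{1.2}$$

where $\mathcal H^{d-1}$ is surface area and $g_S$ is the Gauss curvature, which exists almost everywhere.

Write $Q=Q^a+Q^s$ for the absolutely continuous and singular parts of $Q$ with respect to Lebesgue measure. If $Q^s$ has mass $\alpha$, define

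$$J_\alpha(Q)=I(Q^a\mid P)+\theta\inf_{S\in\mathscr S}I(Q^s\mid\sigma_S). \tag{1.3}$$

Otherwise put $J_\alpha(Q)=\infty$. The main result, proved in Section 2, is the following.

**THEOREM 1.** *Assume* (S) *and* (D), *and let $0<\alpha\le1$. Then $J_\alpha$ is bounded below and has compact level sets, and for every Borel set $\Gamma$ of probability measures,*

$$P(P_n\in\Omega_\alpha\cap\Gamma)\le\exp\{-\alpha\kappa\,n\log n-n\inf\nolimits_{\overline\Gamma}J_\alpha+o(n)\},$$

$$P(P_n\in\Omega_\alpha\cap\Gamma)\ge\exp\{-\alpha\kappa\,n\log n-n\inf\nolimits_{\Gamma^\circ}J_\alpha+o(n)\}.$$

An infinite infimum in the upper bound means, as usual, that the bound holds with any finite number in its place.

Thus the part of the sample that is off the surface pays Sanov's price. The part on the surface pays $\theta$ times a relative entropy, with $\sigma_S$ in the role of $P$.

In Section 3 we find the upper tail of $T(P_n)$ over a much wider range.

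**THEOREM 2.** *Assume* (S) *and* (D). *Then $\sigma^*=\max_S\sigma_S(R^d)$ exists, and $0<\sigma^*<\infty$. If $N=N_n\le n$ are integers with $N/n^{1/\theta}\to\infty$, then*

$$P\{nT(P_n)\ge N\}=\binom nN\,\{(\sigma^*)^\theta N^{-\kappa}\}^N e^{o(N)}. \tag{1.4}$$

*Given $T(P_n)=1$, the measure $P_n$ lies, with probability tending to one, in any given neighbourhood of $\{\sigma_S/\sigma^*\mid\sigma_S(R^d)=\sigma^*\}$.*

Let $\operatorname{as}(L)=\int_{\partial L}g_{\partial L}^{1/(d+1)}d\mathcal H^{d-1}$ denote the affine surface area of a convex body $L$.

**COROLLARY.** *Let $d\ge2$, and let $p_n(B)$ be the probability that $n$ independent uniform points of a convex body $B\subset R^d$ are in convex position. Then*

$$\lim_{n\to\infty}n^{2/(d-1)}p_n(B)^{1/n}=\frac{c_d}{\operatorname{vol}B}\,\max_{L\subset B}\operatorname{as}(L)^{(d+1)/(d-1)},$$

*where $L$ ranges over convex bodies. Given convex position, the Hausdorff distance from the convex hull to the set of maximising bodies tends to zero in probability. The limit is largest exactly when $B$ is an ellipsoid.*

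The upper bound in Theorem 1 follows Stone's method of finite partitions, with a new set function in place of the cell probabilities. The function $\tau$ is constructed by comparing free and fixed boundary values, an idea familiar from the surface tension of lattice models (Cohn, Kenyon and Propp (2001)). The passage to curved surfaces uses the blow-up method of Fonseca and Müller (1992).

## 2. Proof of Theorem 1

All events below are projections of Borel sets, and so are measurable after completion. We write $|A|$ for Lebesgue measure and $a,c$ for constants that may change from line to line.

Let $C=[-\frac12,\frac12]^m$ and $\|w\|=\max_{0\le j<k}\operatorname{ess\,sup}_C|D^jw|$. Let $K^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $K$.

For a closed convex set $K'$ and a continuous function $w$, the statement $D^kw\in K'$ means that the distribution $D^kw$ maps every smooth, compactly supported probability density into $K'$. This is a local property. The statement $D^ku\in K$ is the condition in (S1), while under (S2) it says that $u$ is convex.

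The following facts hold in both cases.

(P1) A class of functions on a cube, with $D^ku\in K^1$ and uniformly bounded derivatives of orders $0,\dots,k-1$, is covered by $\exp(at^{-m/k})$ uniform balls of radius $t$, for $0<t\le1$. Also, the compact convex subsets of a cube in $R^d$ are covered by $\exp(at^{-(d-1)/2})$ Hausdorff balls of radius $t$.

(P2) If $D^ku\in K$, then for almost every $x_0$ there is a polynomial $\pi$ of degree at most $k$ with $u(x)-\pi(x)=o(|x-x_0|^k)$ and $D^k\pi\in K$. We write $D^ku(x_0)=D^k\pi$.

(P3) If $\xi\in K$, if $\xi+D^kw_i\in K$ on $2C$, and if $w_i\to0$ uniformly on $2C$, then $\|w_i\|\to0$.

(P4) If $\chi$ is smooth, $0\le\chi\le1$, and $D^ku,D^kv\in K^\eta$ on $C$, then $D^k\{(1-\chi)u+\chi v\}\in K^{\eta+c\|u-v\|}$, where $c$ depends only on $\chi$.

(P1) consists of theorems of Kolmogorov and Tikhomirov and of Bronshtein; see van der Vaart and Wellner (1996, Section 2.7). (P2) follows from the differentiability theorems of Rademacher and Alexandrov. Under (S1), (P3) is the interpolation inequality for intermediate derivatives. Under (S2), it is the convergence of gradients of convex functions that converge to a smooth limit. (P4) follows from Leibniz's rule and the convexity of $K^\eta$.

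We shall use one multinomial estimate repeatedly. Take a fixed number of cells, with counts $n_j$ summing to $n$ and weights $s_j>0$. Stirling's formula gives

$$n^{\kappa n}\frac{n!}{\prod_j n_j!}\prod_j\bigl(s_j^\theta n_j^{-\kappa}\bigr)^{n_j}=\exp\Bigl\{-\theta n\sum_j\frac{n_j}n\log\frac{n_j/n}{s_j}+O(\log n)\Bigr\}, \tag{2.1}$$

where empty cells contribute a factor $1$. The sum on the right is at least $-\log\sum_js_j$.

For a nonnegative sequence, put $\langle a_n\rangle=\limsup_n(n^\kappa a_n^{1/n})^{1/\theta}$. If $s>\langle a_n\rangle$, then $a_l\le c(s^\theta l^{-\kappa})^l$ for all $l$. Hence (2.1) yields

$$\Bigl\langle\sum_{l=0}^n\binom nl a_lb_{n-l}\Bigr\rangle\le\langle a_n\rangle+\langle b_n\rangle. \tag{2.2}$$

**The function $\tau$.** For a class $W$ of functions from $C$ to $R^q$ and a Borel set $A\subset C$, let $V_n(W,A)$ be the volume in $(R^d)^n$ of

$$\{(x_i,w(x_i))_{i\le n}\mid x_1,\dots,x_n\in A,\ w\in W\}.$$

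Put $V_0=1$ and $V_n(W)=V_n(W,C)$. Adding one fixed function to every member of $W$ does not change $V_n$. If $W$ has the covering bound in (P1), the choice $t=n^{-k/m}$ gives

$$V_n(W,A)\le e^{an}\{|A|(2t)^q\}^n=(c|A|n^{-\kappa})^n. \tag{2.3}$$

For $\xi\in K$, let $W(\xi,\varepsilon)$ consist of the continuous $w$ with $\|w\|\le\varepsilon$ and $\xi+D^kw\in K^\varepsilon$. Let $W^0(\xi,\varepsilon)$ consist of those members that vanish near $\partial C$. Define

$$\tau(\xi)=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ n^\kappa V_n(W(\xi,\varepsilon))^{1/n}. \tag{2.4}$$

This is finite by (2.3). The first lemma shows that fixing the boundary values costs nothing, and that the upper limit may be replaced by a lower limit. For a linear map $\Phi$ of $R^m$, write $\xi\circ\Phi=\xi(\Phi\,\cdot,\dots,\Phi\,\cdot)$.

**LEMMA 2.1.** *Suppose $|\det\Phi|=1$ and $K\circ\Phi=K$, as holds for the identity. Then, for $\xi\in K$ and $\varepsilon>0$,*

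$$\liminf_n n^\kappa V_n(W^0(\xi\circ\Phi,\varepsilon))^{1/n}\ge\tau(\xi).$$

PROOF. We first show that, for every $\varepsilon'>0$,

$$\langle V_n(W^0(\xi,\varepsilon'))\rangle\ge\tau(\xi)^{1/\theta}. \tag{2.5}$$

Let $C'$ be a smaller cube concentric with $C$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $C'$ and to $0$ near $\partial C$. By (P4), if $\eta$ is small, then $\chi w\in W^0(\xi,\varepsilon')$ for every $w\in W(\xi,\eta)$. Separating the points over $C'$ from the others gives

$$V_n(W(\xi,\eta))\le\sum_l\binom nlV_l(W^0(\xi,\varepsilon'))\,V_{n-l}(W(\xi,1),C\setminus C').$$

By (2.2) and (2.3),

$$\tau(\xi)^{1/\theta}\le\langle V_n(W^0(\xi,\varepsilon'))\rangle+(c|C\setminus C'|)^{1/\theta},$$

where $c$ does not depend on $C'$. Letting $C'$ increase to $C$ proves (2.5).

Next let $W'$ be any class of functions that vanish near $\partial C$, are bounded in $\|\cdot\|$, and satisfy $\xi\circ\Phi+D^k(w\circ\Phi)\in K^\varepsilon$. Fix $l\ge1$ and put $N=l\lceil n/l\rceil$. Translates of $\Phi^{-1}C$ have volume one and tile $R^m$. So $C$ contains $N/l$ tiles $x_j+h\Phi^{-1}C$ with disjoint interiors, where $h^m\sim l/N$.

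On the $j$th tile place the function $h^kw_j(\Phi(x-x_j)/h)$, with any $w_j\in W'$, and put $0$ outside the tiles. The scaling by $h$ leaves derivatives of order $k$ unchanged and makes those of lower order $O(h)$. For large $n$, the resulting function therefore belongs to $W^0=W^0(\xi\circ\Phi,\varepsilon)$.

Count only configurations with exactly $l$ points over each tile. Since $m+kq=m\theta$,

$$V_N(W^0)\ge\frac{N!}{(l!)^{N/l}}\{h^{m\theta l}V_l(W')\}^{N/l}.$$

Also $V_N(W^0)\le cV_n(W^0)$, because $0\le N-n<l$ and the functions are bounded. It follows that

$$\liminf_n n^\kappa V_n(W^0)^{1/n}\ge\frac{l}{e\,(l!)^{1/l}}\;l^\kappa V_l(W')^{1/l}. \tag{2.6}$$

We may take $W'=W^0(\xi,\varepsilon')$ with $\varepsilon'$ small. The first factor on the right tends to $1$ as $l\to\infty$, so (2.5) completes the proof. ∎

**LEMMA 2.2.** *The function $\tau$ is upper semicontinuous on $K$ and positive on its interior. Under* (S2), *$\tau(\xi)=c_d(\det\xi)^{1/m}$ with $0<c_d<\infty$.*

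PROOF. If $\xi'$ is close to $\xi$, adding the homogeneous polynomial with $k$th derivative $\xi'-\xi$ maps $W(\xi',\varepsilon)$ into $W(\xi,2\varepsilon)$. This gives upper semicontinuity.

For interior $\xi$, use (2.6) with $\Phi$ the identity, $l=1$ and $W'=\{y\chi\mid y\in R^q,\ |y|\le\rho\}$. Here $\chi$ is a fixed smooth bump function, and $\rho$ is so small that $\xi+D^k(y\chi)\in K$. The resulting lower bound is positive and does not depend on $\varepsilon$.

Under (S2), Lemma 2.1 applied to $\Phi$ and $\Phi^{-1}$ gives $\tau(\xi\circ\Phi)=\tau(\xi)$ whenever $|\det\Phi|=1$. Also $\lambda W(\xi,\varepsilon)=W(\lambda\xi,\lambda\varepsilon)$, so $\tau(\lambda\xi)=\lambda\tau(\xi)$ for $\lambda>0$. This proves the formula for nonsingular $\xi$, with $c_d$ the value of $\tau$ at the identity matrix. If $\xi$ is singular, some such $\Phi$ has $\xi\circ\Phi=\xi/2$, and so $\tau(\xi)=0$. ∎

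**Coordinates near a surface.** Under (S1), fix a cube $X\subset R^m$ whose interior contains the projection of $\operatorname{supp}P$. We call $X$ the base and regard it as a single face. Give $\mathscr S$ the topology of uniform convergence on $X$, identifying functions that agree there, and put $\tilde p=p$.

Under (S2), give $\mathscr S$ the Hausdorff metric of the enclosed bodies. Given $S=\partial L$, place the origin in the interior of $L$. Let the base $X$ be the boundary of $[-1,1]^d$, which consists of $2d$ faces of dimension $m$. Write each $z\ne0$ as $z=x/y$, with $x\in X$ and $y>0$. In these coordinates $P$ has density

$$\tilde p(x,y)=p(x/y)\,y^{-d-1}.$$

The surface $S$ is the graph of the gauge $u(x)=\inf\{y>0\mid x/y\in L\}$, which is convex on each face. For bodies near $L$, the gauges are uniformly Lipschitz, and Hausdorff convergence is equivalent to uniform convergence of the gauges on $X$.

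In both cases $\tilde p$ is bounded and upper semicontinuous. The surfaces in a small neighbourhood of $S$ are graphs over $X$ of functions to which (P1) applies on each face. Moreover, $\sigma_S$ projects to the measure $f(x)\,dx$ on $X$, where

$$f(x)=\{\tilde p(x,u(x))\,\tau(D^ku(x))\}^{1/\theta}. \tag{2.7}$$

Under (S1) this is the definition. Under (S2), parametrise the part of $S$ over one face by $z=(x,1)/u(x)$, with $x\in R^m$, and work at a point given by (P2). Differentiating $uz=(x,1)$ twice gives

$$\det(\partial_1z,\dots,\partial_mz,\partial_{ij}z)=-u^{-d-1}\partial_{ij}u.$$

If $\omega\,dx$ is the area element, the matrix on the left is $\pm\omega$ times the second fundamental form. Its determinant therefore has modulus $g_S\,\omega^{m+2}$. As $m+2=d+1$, we get

$$g_S^{1/(d+1)}\omega=u^{-m}(\det D^2u)^{1/(d+1)}.$$

By Lemma 2.2, this identifies (1.2) with (2.7).

The function $f$ is integrable. It is bounded under (S1). Under (S2) it is at most $c(\Delta u)^{m/(m+2)}$, and the pointwise Laplacian of a Lipschitz convex function is integrable on a cube.

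From now on, all probability measures are taken on $\operatorname{supp}P$, so they form a compact space. Measures on $S$ are identified with their projections on $X$.

For a Borel set $A\subset X$ and a neighbourhood $U$ of $S$, let $e_n(A,U)$ be the probability that all $n$ observations lie over $A$ and on a common member of $U$. Put

$$s(A)=\inf_U\langle e_n(A,U)\rangle .$$

**LEMMA 2.3.** *For every Borel set $A\subset X$, $s(A)\le\sigma_S(A)$.*

PROOF. The set function $s$ is monotone, and it is finitely subadditive by independence and (2.2). The argument for (2.3) gives $s(A)\le(c|A|)^{1/\theta}$.

Let $x_0$ be interior to a face and have an expansion $\pi$ as in (P2), with $\xi=D^k\pi$. Fix $\varepsilon>0$. Take $h$ small, and then $U$ small depending on $h$. By (P3), every $v$ whose graph is in $U$ satisfies

$$h^{-k}(v-\pi)(x_0+h\,\cdot)\in W(\xi,\varepsilon).$$

Over $x_0+hC$, the density on these graphs is at most $\tilde p(x_0,u(x_0))+\varepsilon$. Hence

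$$e_n(x_0+hC,U)\le\bigl[\{\tilde p(x_0,u(x_0))+\varepsilon\}h^{m\theta}\bigr]^nV_n(W(\xi,\varepsilon)).$$

It follows that $\limsup_{h\to0}h^{-m}s(x_0+hC)\le f(x_0)$.

Now choose an open set $O\supset A$ with $\sigma_S(O)\le\sigma_S(A)+\varepsilon$. By the Lebesgue differentiation and Vitali covering theorems, there are finitely many disjoint cubes $C_j\subset O$ with

$$s(C_j)\le\sigma_S(C_j)+\varepsilon|C_j|,\qquad |A\setminus\textstyle\bigcup_jC_j|\le\varepsilon .$$

Therefore $s(A)\le\sigma_S(A)+\varepsilon+\varepsilon|X|+(c\varepsilon)^{1/\theta}$. Let $\varepsilon\to0$. ∎

Put $J(S,Q)=\theta I(Q\mid\sigma_S)$, so that $J_1(Q)=\inf_SJ(S,Q)$. For $U\subset\mathscr S$ and a set $G$ of probability measures, put

$$\Lambda_n(U,G)=n^{-1}\log\bigl[n^{\kappa n}P\{P_n\in G,\ P_n(S')=1\text{ for some }S'\in U\}\bigr].$$

**LEMMA 2.4.** *If $b<J(S,Q)$, there are open sets $U\ni S$ and $G\ni Q$ with $\limsup_n\Lambda_n(U,G)\le-b$.*

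PROOF. If $Q(S)<1$, the event is impossible for small $U$ and $G$. So suppose $Q(S)=1$.

Relative entropy is the supremum of its values on finite partitions drawn from any generating algebra. We can therefore partition $X$ into finitely many sets $A_j$ with $Q$-null boundaries, and choose $s_j>\sigma_S(A_j)$, so that

$$\theta\sum_jQ(A_j)\log\{Q(A_j)/s_j\}>b .$$

By Lemma 2.3, there are $U$ and $c$ with $e_l(A_j,U)\le c(s_j^\theta l^{-\kappa})^l$ for all $j$ and $l$.

Let $n_j$ be the number of observations over $A_j$. If $G$ is small and $P_n\in G$, the displayed inequality remains true with $n_j/n$ in place of $Q(A_j)$. For given counts, the probability of the event is at most

$$\frac{n!}{\prod_jn_j!}\prod_je_{n_j}(A_j,U).$$

Apply (2.1), and sum over the polynomially many vectors of counts. ∎

**LEMMA 2.5.** *For all open sets $U\ni S$ and $G\ni Q$, $\liminf_n\Lambda_n(U,G)\ge-J(S,Q)$.*

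PROOF. We may assume $J(S,Q)<\infty$, so that $\log(dQ/d\sigma_S)$ is $Q$-integrable.

We first reduce to the case where $Q$ is carried by a compact set $H\subset S$ near which $p$ is positive and continuous. Under (D1), condition $Q$ on $\{p\ge c\}$ with $c$ small. Under (D2), contract $S$ and $Q$ towards an interior point of $\operatorname{supp}P$, by a factor $\lambda<1$. The contracted surface belongs to $\mathscr S$, since either (S2) holds or $k=1$. By (1.1) or (1.2), on the image of $S\cap\operatorname{supp}P$ its measure differs from the image of $\sigma_S$ by a factor tending uniformly to $1$ as $\lambda\to1$. In both cases we stay in $U\times G$ and change $J(S,Q)$ arbitrarily little.

Choose a function $u_0$, smooth on each face, and $\rho\in(0,1]$ such that the ball of radius $\rho$ about $D^ku_0$ always lies in $K$. Under (S1) take a polynomial whose $k$th derivative is an interior point of $K$. Under (S2) take the Euclidean norm of $R^d$, restricted to $X$.

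Fix $\delta\in(0,\frac12)$ and a cutoff $\chi$ equal to $1$ on $(1-\delta)C$ and to $0$ near $\partial C$. We shall take $t\le\delta$ small, put $\varepsilon=t\rho$, and then take $\eta$ small.

By (P2), (P3) and Vitali's theorem, there are finitely many disjoint cubes $C_j=x_j+h_jC$ with the following properties. Each is interior to a face, has $h_j\le\eta$ and has positive $Q$-measure. Their union has $Q$-measure at least $1-\eta$. Each centre $x_j$ lies under $H$, has $f(x_j)>0$, and has an expansion $\pi_j$ with $\xi_j=D^k\pi_j\in K$. Finally,

$$\sigma_S(C_j)\le(1+\delta)f(x_j)h_j^m,\qquad\|h_j^{-k}(u-\pi_j)(x_j+h_j\,\cdot)\|\le\eta. \tag{2.8}$$

Let $Q'$ be $Q$ conditioned on the union of the cubes, and put $r_j=Q'(C_j)$. For small $\eta$, the log-sum inequality gives

$$\sum_jr_j\log\{r_j/\sigma_S(C_j)\}\le I(Q'\mid\sigma_S)\le I(Q\mid\sigma_S)+\delta. \tag{2.9}$$

Put $h_j'=(1-\delta)h_j$, $C_j'=x_j+h_j'C$ and $\chi_j(x)=\chi((x-x_j)/h_j)$. For arbitrary $w_j\in W^0(\xi_j,\varepsilon)$, extended by zero, define

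$$v=tu_0+(1-t)\Bigl[u+\sum_j\chi_j(\pi_j-u)+\sum_j(h_j')^kw_j\Bigl(\frac{\cdot-x_j}{h_j'}\Bigr)\Bigr]. \tag{2.10}$$

Inside $C_j'$, the $k$th derivative of the bracket is a rescaled copy of $\xi_j+D^kw_j$, and so lies in $K^\varepsilon$. Off the supports of the last sum it lies in $K^{c\eta}\subset K^\varepsilon$, by (P4) and (2.8). Since $\varepsilon=t\rho$, the choice of $u_0$ and the convexity of $K$ give $D^kv\in K$.

Under (S1), the graph of $v$ is therefore in $\mathscr S$. Under (S2), $v$ is positive and is convex on each face. Near the boundaries of the faces it agrees with the gauge $tu_0+(1-t)u$. Its positively homogeneous extension is thus locally convex away from the origin, hence convex, and is the gauge of a convex body. In both cases $|v-u|=O(t+\eta)$ on $X$, so the graph belongs to $U$.

Choose integers $n_j=nr_j+O(1)$ summing to $n$. Consider the event that exactly $n_j$ observations lie over $C_j'$ for each $j$, and that all observations lie on one graph of the form (2.10). On this event, each observation over $C_j'$ is within $O(t+\eta)$ of every point of $S$ over $C_j$. Hence, for small $t,\eta$ and large $n$, we have $P_n\in G$. Also, the density at each such observation is at least $(1-\delta)\tilde p_j$, where $\tilde p_j=\tilde p(x_j,u(x_j))$.

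The $w_j$ can be chosen separately. So the event has probability at least

$$\frac{n!}{\prod_jn_j!}\prod_j\bigl\{(1-\delta)\tilde p_j(1-t)^q(h_j')^{m\theta}\bigr\}^{n_j}\,V_{n_j}(W^0(\xi_j,\varepsilon)).$$

Note that $\tilde p_j\tau(\xi_j)h_j^{m\theta}=\{f(x_j)h_j^m\}^\theta$. Lemma 2.1, with (2.1), (2.8) and (2.9), now gives

$$\liminf_n\Lambda_n(U,G)\ge-J(S,Q)-O(\delta).$$

Let $\delta\to0$. ∎

Lemmas 2.4 and 2.5 together imply that $J(S,Q)$ is jointly lower semicontinuous. To pass from local to global bounds, we must discard very steep graphs and very thin bodies.

**LEMMA 2.6.** *For every $M$ there are a compact family $\mathscr S_M\subset\mathscr S$ and events $E_n$, with $P(E_n)\le(e^{-M}n^{-\kappa})^n$ for large $n$, such that outside $E_n$ a sample lying on a member of $\mathscr S$ lies on a member of $\mathscr S_M$. Under* (S2), *that member can be taken to be the boundary of the convex hull of the sample, and all members of $\mathscr S_M$ lie in the convex hull of $\operatorname{supp}P$.*

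PROOF. Under (S1), take the graphs with $\sup_X|u|\le b$, for a large $b$. They form a compact family by the Arzelà–Ascoli theorem.

Suppose the sample $(x_i,y_i)$ lies on some other graph. Write $u=\pi+u_1$, where $\pi$ is the Taylor polynomial of degree $k-1$ at the centre of $X$. Then $u_1$ belongs to a fixed class satisfying (P1). As $u_1$ and the $y_i$ are bounded, $|\pi(x_i)|\le c$ for all $i$, whereas $\sup_X|\pi|>b-c$.

Put $\eta=c/(b-c)$, and take a finite $\eta$-net of the polynomials of degree less than $k$ with uniform norm one on $X$. For some $\pi'$ in the net, all the $x_i$ lie in $\{x\in X\mid|\pi'(x)|\le2\eta\}$. By compactness, these sets have measure at most some $\gamma(b)$ that tends to $0$ as $b\to\infty$.

Now fix the $x_i$ and put $t=n^{-k/m}$. In the maximum norm, the vector $(\pi(x_i))_{i\le n}$ lies in a ball of radius $c$ in a subspace of bounded dimension. That ball is covered by $n^{O(1)}$ balls of radius $t$. With (P1) for $u_1$, the possible vectors $(y_i)$ have volume at most $n^{O(1)}e^{an}(4t)^{qn}$. The exceptional probability is thus at most $e^{o(n)}\{c\gamma(b)n^{-\kappa}\}^n$, with $c$ independent of $b$. This suffices for large $b$.

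Under (S2), take the bodies in the convex hull of $\operatorname{supp}P$ whose width is at least $\eta$ in every direction. They form a compact family by Blaschke's selection theorem. A sample on a convex surface lies on the boundary of its own convex hull. If that hull has width less than $\eta$, it lies in one of finitely many fixed rectangular boxes, each of volume at most $c\eta$.

By (P1), the convex subsets of the unit cube are covered by $e^{an}$ Hausdorff balls of radius $n^{-\kappa}$. The boundaries of the sets in one ball lie in a shell of volume $O(n^{-\kappa})$. So the $n$-point configurations in the cube that lie on a convex surface have volume at most $(cn^{-\kappa})^n$; this is the upper estimate of Bárány (2001). By affine invariance, each box contributes probability at most $(c\eta n^{-\kappa})^n$. This suffices for small $\eta$. ∎

**The case $\alpha=1$.** Fix $Q$ and $M$, and let $j$ be the minimum of $J(S,Q)$ over $S\in\mathscr S_M$. Let $b<\min(j,M)$. Apply Lemma 2.4 at each $S\in\mathscr S_M$, take a finite subcover, and intersect the corresponding sets $G$. With Lemma 2.6, this gives an open $G\ni Q$ such that

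$$\limsup_n\Lambda_n(\mathscr S,G)\le-b. \tag{2.11}$$

By Lemma 2.5, $J_1\ge b$ throughout $G$.

Since $j\ge J_1(Q)$ and $M$ is arbitrary, $J_1$ is lower semicontinuous, and (2.11) is available for every $b<J_1(Q)$. Since $j>-\infty$, compactness shows that $J_1$ is bounded below. The inequality $J_1(Q)\ge\min(j,M)$ also shows that

$$J_1(Q)=\min_{S\in\mathscr S_M}J(S,Q)\qquad\text{whenever }J_1(Q)<M. \tag{2.12}$$

Covering the compact set $\overline\Gamma$ by finitely many sets $G$ from (2.11) proves the upper bound. Lemma 2.5 gives the lower bound.

**The case $\alpha<1$.** Put $N=\lceil\alpha n\rceil$. Let $P'$ and $P''$ be the empirical measures of the first $N$ and the last $n-N$ observations. They are independent, and $P_n$ is within $O(1/n)$ of $\alpha P'+(1-\alpha)P''$ in total variation.

Apply the case just proved to $P'$, and Sanov's theorem in the weak topology to $P''$ (Dembo and Zeitouni (1998, Theorem 6.2.10)). The measures $N^{\kappa N}P\{(P',P'')\in\cdot\,,\ P'\in\Omega_1\}$ then satisfy the large deviation bounds at speed $n$, with rate

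$$\alpha J_1(Q')+(1-\alpha)I(Q''\mid P). \tag{2.13}$$

When this is finite, $\alpha Q'$ and $(1-\alpha)Q''$ are the singular and absolutely continuous parts of $Q=\alpha Q'+(1-\alpha)Q''$. Further,

$$n^{\alpha\kappa n}\binom nNN^{-\kappa N}=\exp\bigl[-n\{\theta\alpha\log\alpha+(1-\alpha)\log(1-\alpha)\}+O(\log n)\bigr].$$

The expression in braces, added to (2.13), is exactly $J_\alpha(Q)$. Thus $J_\alpha$ is bounded below, and its level sets are continuous images of compact sets. A union bound over the $\binom nN$ subsets of the sample proves the upper bound.

For the lower bound, take $Q\in\Gamma^\circ$ with $J_\alpha(Q)<\infty$, decompose it as above, and choose $S$ with $J(S,Q')=J_1(Q')$. Given $\delta>0$, choose a closed neighbourhood $F$ of $S$ with $Q''(F)<\delta$. Choose $U\ni S$ so small that its members meet $\operatorname{supp}P$ only inside $F$.

Consider the event that the first $N$ observations lie on a member of $U$, that $P''(F)<\delta$, and that $P_n\in\Gamma$. The condition on $P''(F)$ is open. By Lemma 2.5 and Sanov's lower bound, the event has probability at least

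$$N^{-\kappa N}\exp[-n\{\alpha J_1(Q')+(1-\alpha)I(Q''\mid P)\}+o(n)].$$

There are $\binom nN$ copies of this event, one for each choice of $N$ indices. A sample in one copy has at most $N+\delta n$ points in $F$, so it belongs to at most $\binom{N+\lfloor\delta n\rfloor}{N}$ copies. The exponential growth rate of this number tends to zero with $\delta$. Dividing by it and letting $\delta\to0$ completes the proof of Theorem 1. ∎

## 3. Proofs of Theorem 2 and the Corollary

Jensen's inequality gives $J(S,Q)\ge-\theta\log\sigma_S(R^d)$. When $\sigma_S\ne0$, equality holds exactly when $Q$ is $\sigma_S$ normalised. By Lemma 2.2, some $\sigma_S$ is nonzero: take a suitable polynomial graph, or a sphere, through an open set on which $p>0$.

Since $J_1$ attains a finite minimum, (2.12) shows that $\sigma^*$ is finite and attained. It also shows that $\min J_1=-\theta\log\sigma^*$, and that the minimisers are the measures named in Theorem 2. Theorem 1 with $\alpha=1$ now gives

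$$P\{T(P_n)=1\}=\{(\sigma^*)^\theta n^{-\kappa}\}^ne^{o(n)}. \tag{3.1}$$

Outside an open neighbourhood of the minimisers, the infimum of $J_1$ is strictly larger. The conditional assertion follows.

The upper bound in (1.4) follows from (3.1) by a union bound. For the lower bound, let $S$ attain $\sigma^*$, and let $U$ be a neighbourhood of $S$ to which (P1) applies. By Lemma 2.5, the first $N$ observations lie on a member of $U$ with probability at least $\{(\sigma^*)^\theta N^{-\kappa}\}^Ne^{o(N)}$.

Fix $\delta>0$, and cover $U$ by $e^{a\delta N}$ uniform balls of radius $(\delta N)^{-k/m}$. The graphs in one ball lie in a tube of $P$-measure at most $c(\delta N)^{-\kappa}$. One of these tubes, $F$ say, accounts for at least the fraction $e^{-a\delta N}$ of the preceding probability.

The other $n-N$ observations all avoid $F$ with probability at least

$$\exp\{-2cn(\delta N)^{-\kappa}\}=e^{o(N)},$$

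because $n=o(N^\theta)$. The $\binom nN$ events obtained by choosing which observations fall in $F$ are disjoint. Summing over them and letting $\delta\to0$ proves (1.4). ∎

For the Corollary, (S2) and (D2) hold with $p=1/\operatorname{vol}B$ on $B$. Up to a null set, convex position is the event $T(P_n)=1$. By (2.12) and Lemma 2.6, $\sigma^*$ is attained by a body $L\subset B$. The formula for the limit is then (3.1) combined with (1.2).

Take $M>-\theta\log\sigma^*$ and $\delta>0$. Consider the pairs $(S,Q)$ for which $S\in\mathscr S_M$ is at distance at least $\delta$ from every maximising body in $B$. They form a compact set, on which the minimum of $J(S,Q)$ exceeds $-\theta\log\sigma^*$. Lemmas 2.4 and 2.6, compared with (3.1), give the assertion about the convex hull.

Finally, the affine isoperimetric inequality states that $\operatorname{as}(L)^{(d+1)/(d-1)}/\operatorname{vol}L$ is maximal among convex bodies exactly for ellipsoids (Schneider (2014, Section 10.5)). Since $\operatorname{vol}L\le\operatorname{vol}B$, with equality only for $L=B$, the last assertion follows. ∎

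## 4. Discussion

Condition (S1) with $k=1$ includes several forms of perfect dependence. In each of the following, Theorems 1 and 2 apply under (D) after a rotation of coordinates.

*No observation dominates another in every coordinate.* Write $z=x+y(1,\dots,1)/\sqrt d$, with $x$ orthogonal to the diagonal. The event says that $y_i-y_j\le\phi(x_i-x_j)$ for all $i,j$, where $\phi(x)=\sqrt d\max_r(-x^{(r)})$ is the support function of a simplex $K$. The function $u(x)=\min_j\{y_j+\phi(x-x_j)\}$ then interpolates the sample and has $Du\in K$. Here $\kappa=1/(d-1)$. For the uniform law on a cube, the order of magnitude goes back to work on linear extensions of random orders (Brightwell (1992)).

*The observations form a chain in the coordinatewise order.* The base is now the diagonal, $K$ is again a simplex, and $\kappa=d-1$. The case $d=2$, $\alpha=1$ is the problem of Deuschel and Zeitouni (1995).

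*Pairs $(a_i,b_i)\in R^m\times R^m$ satisfy $(a_i-a_j)\cdot(b_i-b_j)\ge0$ for all $i,j$.* By Kirszbraun's extension theorem, this says that $b_i-a_i=u(a_i+b_i)$ for some $1$-Lipschitz map $u$ of $R^m$. Thus $K$ is the unit ball of the operator norm, and $\kappa=1$.

Some restrictions like (S) and (D) are needed. If $K=\{0\}$, the surfaces form a finite-dimensional family and the probabilities vanish for large $n$. The measure $\sigma_S$ involves the values of $p$ on a null set, so it has no meaning for a density that is only measurable.

The constant $c_d$ is defined by the limit (2.4). Comparison with Bárány (1999) gives $c_2=e^2/4$, but we do not know its value for $d\ge3$. Nor have we shown that the maximising surface is unique in general. It is unique for uniform points of an ellipsoid, by the affine isoperimetric inequality. In particular, the empirical measure of uniform points of a ball, conditioned on convex position, converges in probability to the uniform distribution on the sphere.

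Theorem 2 stops short of counts $N$ of order $n^{1/\theta}$. At that order the tubes used in Section 3 contain about $N$ observations by chance, and our lower bound no longer matches the union bound. The exact rate in that range is not determined here.
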